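\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{indentfirst}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}[section]
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\newtheorem{lemma}{Lemma}

\newcommand{\R}{\mathcal{R}}
\newcommand{\MS}{\mathcal{M}_S}
\newcommand{\E}{\mathbb{E}}
\newcommand{\tE}{\widetilde{\mathbb{E}}}
\newcommand{\cx}{\preceq_{\mathrm{cx}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Joint Composition in the Shuffle Model Beyond Decompositions:\\ Pairwise Bounds and Sharp Asymptotics}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a \emph{joint composition}, each of $n$ users randomizes $m$ attributes and sends the resulting tuple to a shuffler. Su, Cheng and Wang showed that the privacy blanket gives the best decomposition-based bound for such protocols, and asked whether one can do better.

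We give a bound that uses no decomposition. It applies to every local randomizer with mutually absolutely continuous output distributions, and it depends only on the privacy loss distribution of a dominating pair. Ordinary composition can therefore be carried out before shuffling. For joint compositions of a fixed standard frequency oracle ($k$-ary randomized response, binary local hashing, RAPPOR or optimized unary encoding, with at least three inputs) and bounded $\eps$, the bound equals the true privacy curve up to factors $1+e^{-\Omega(m)}$ in $\eps$ and $\delta$, \emph{simultaneously for all $n$}.

For any fixed finite randomizer with exact local parameter $\eps_0>0$, we also find the true $\delta$ up to a factor $1+o(1)$, when $\eps>0$ is fixed, $n\to\infty$ and $\log n\le(1-\Omega(1))m\eps_0$. It is the local $\delta$ of the tuple at level $\log(n(e^\eps-1))$. For each such randomizer, every decomposition overestimates the required number of users by a factor exponential in $m$. The main tool is a swap coupling that reduces arbitrary datasets to an i.i.d.\ sum with no error term.
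\end{abstract}

\section{Introduction}

In the \emph{single-message shuffle model}, each of $n$ users passes a record through a local randomizer, and a shuffler hides who sent which report~\cite{CSUZZ19,EFMRTT19}. The shuffled reports can be far more private than any single report. A bound on this amplification determines how much noise a deployment has to add, or how many users it has to recruit.

Reports often have several attributes. If each attribute is randomized separately and the tuple is shuffled as one message, the local randomizer is a \emph{joint composition} $\R_1\times\dots\times\R_m$. Without a shuffler, one accounts for such a product by adding independent privacy loss random variables (PLRVs). With a shuffler this calculus seems to be lost. A PLRV compares two inputs of one user, whereas amplification also depends on the inputs of the other $n-1$ users, which we call the \emph{background}.

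Su, Cheng and Wang~\cite{SCW25} studied this problem through decompositions, which look for a component shared by the output distributions of all users. They proved that the privacy blanket of Balle et al.~\cite{BBGN19} is the best decomposition, and that the blanket of a joint composition is the product of the blankets. They asked whether other methods can give tighter bounds. They also conjectured that, for many randomizers, the most vulnerable datasets are $(a,c,\dots,c)$ and $(b,c,\dots,c)$, with $a,b,c$ distinct.

The difficulty is that a product of blankets is very small. For $m$ binary randomized responses with parameter $1/\sqrt m$, the tuple satisfies $(O(\sqrt{\log(1/\delta)}),\delta)$-local differential privacy (LDP) for all $m$, but its blanket has mass $e^{-\Theta(\sqrt m)}$. Any \emph{two} output distributions overlap well, although almost nothing is common to \emph{all} of them. We show that pairwise overlap is enough.

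\subsection{Our contributions}

Throughout, protocols are non-interactive, and the output distributions of a randomizer are mutually absolutely continuous. This includes all pure LDP randomizers and the Gaussian mechanism. We write $\delta_n(\eps)$ for the true privacy curve after shuffling, with the worst case taken over all neighboring datasets.

\paragraph{A reduction without decompositions.}
Each background user defines a real random variable, and the privacy of a constant background is given by a sum of i.i.d.\ copies of it. We prove that the same formula bounds an arbitrary background, once these variables are replaced by their least upper bound in the convex order (Theorem~\ref{thm:swap}). The inequality holds for every $n$, and it is an equality for constant backgrounds.

\paragraph{Composition theorems.}
The reduction gives a \emph{pairwise bound} $\Delta_n(\eps)\ge\delta_n(\eps)$ that depends only on the PLRV of a dominating pair (Theorem~\ref{thm:pair}). To bound a joint composition, one adds the PLRVs of the attributes and applies a single transformation. We also obtain a black-box rule in which crowd sizes multiply. Suppose that each $\R_j$ has a worst pair of inputs and is $(\eps_j,\delta_j)$-DP when shuffled among $n_j$ users. Then the joint composition is $(2\sum_j\eps_j,2\sum_j\delta_j)$-DP when shuffled among $\prod_jn_j$ users (Theorem~\ref{thm:mult}).

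\paragraph{Tightness for every number of users.}
For joint compositions of symmetric randomizers with at least three inputs, Theorem~\ref{thm:tight} gives an explicit $\kappa$, independent of $n$, such that
\[
\delta_n(\eps)\le\Delta_n(\eps)\le\kappa^{-1}\delta_n(\kappa\eps)\qquad\text{whenever }\kappa>0 .
\]
For $m$ copies of a fixed $k$-ary randomized response ($k$-RR), binary local hashing (BLH), RAPPOR or optimized unary encoding (OUE) mechanism, and bounded $\eps$, we have $\kappa=1-e^{-\Omega(m)}$. There is no restriction on how small $\delta$ is. The lower bound comes from the datasets proposed in~\cite{SCW25}, so their conjecture holds for these compositions up to the factor $\kappa$.

\paragraph{The asymptotic curve and the cost of decompositions.}
Let $\R$ be any fixed finite randomizer with exact LDP parameter $\eps_0>0$. Let $h_m(s)$ be the smallest $\delta$ for which its $m$-fold joint composition is $(\log s,\delta)$-LDP. If $\eps>0$ is fixed, $n\to\infty$ and $\log n\le(1-\Omega(1))m\eps_0$, then
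\[
\delta_n(\eps)=(1+o(1))\,h_m\big(n(e^\eps-1)\big)
\]
(Theorem~\ref{thm:asym}). Privacy sets in at $n=e^{(K+o(1))m}$, where $K$ is the largest Kullback--Leibler divergence between two output distributions of $\R$. Every decomposition needs a strictly larger exponent (Theorem~\ref{thm:threshold}). For $k$-RR with $\eps_0=0.1$ per attribute, the exponent is more than ten times too large.

\subsection{Related Work}

The closest work is~\cite{SCW25}. We build on its generalized privacy amplification random variable (GPARV), which extends a variable of~\cite{BBGN19}. The clone analyses of Feldman, McMillan and Talwar~\cite{FMT21,FMT23} are decompositions. The approximate-LDP theorem of~\cite{FMT21} can be applied to a composed randomizer, but it uses a single point $(\eps_0,\delta_0)$ of the local privacy curve and pays a term of order $n\delta_0$. Koskela et al.~\cite{KHH23} compose separate shuffles, in which the reports of one user are not linked.

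Takagi and Liew~\cite{TL26} give asymptotics of the blanket bound for a fixed randomizer, including randomizers without pure LDP. Shvets finds the local Gaussian behavior for a fixed binary-input randomizer~\cite{Shv26a}. For growing alphabets he treats a constant background and leaves general backgrounds open~\cite{Shv26b}. He also compares constant-background experiments through stop-loss transforms, and shows that the resulting binary randomized response bound fails for heterogeneous datasets~\cite{Shv26c}. The constant-background pairs in our Theorem~\ref{thm:mult} are the pairs that govern random allocation, for which Feldman and Shenfeld give bounds and accountants~\cite{FS25,FS26}.

Several ideas come from outside privacy. The weights in our coupling have the form of the multiple-try Metropolis rule~\cite{LLW00}. For i.i.d.\ likelihood ratios, the threshold at $\log n\approx\mathrm{KL}$ is known from importance sampling~\cite{CD18} and from sums of random exponentials~\cite{BBM05}. The proof of Theorem~\ref{thm:asym} uses the classical truncation method for sums dominated by one large term~\cite{Nag79}. Theorem~\ref{thm:swap} is what makes such i.i.d.\ arguments apply to all datasets.

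\subsection{Roadmap}

Sections~\ref{sec:prelim} and~\ref{sec:review} fix notation and recall known bounds. Section~\ref{sec:swap} proves the reduction and the composition theorems. Section~\ref{sec:tight} proves tightness and the separation from decompositions. Sections~\ref{sec:discussion} and~\ref{sec:limitation} discuss the most vulnerable pair and the limits of our results. Appendix~\ref{app:asym} proves Theorem~\ref{thm:asym}.

\section{Preliminaries}\label{sec:prelim}

A local randomizer $\R:\mathbb X\to\mathbb Y$ assigns a distribution $\R(x)$ to each input. We assume that all $\R(x)$ have strictly positive densities with respect to one $\sigma$-finite measure, and we identify distributions with densities. We call $\R$ \emph{finite} if $\mathbb X$ and $\mathbb Y$ are finite. Its \emph{exact LDP parameter} is then the maximum of $\log(\R(x)(y)/\R(x')(y))$ over $x,x',y$. We write $[u]_+=\max\{u,0\}$ and $[u]_-=[-u]_+$. Throughout, $n\ge2$, $\eps\ge0$ and
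\[
t=e^\eps .
\]

\begin{definition}[Local and Shuffled Privacy Curves]
For $s\ge0$, let $D_s(P\|Q)=\int[P-sQ]_+$ be the hockey-stick divergence. Let $\MS=\mathcal S\circ\R^n$ apply $\R$ independently to $n$ records and permute the reports uniformly. Define
\[
h(s)=\sup_{x,x'}D_s\big(\R(x)\|\R(x')\big),\qquad
\delta_n(\eps)=\sup_{X^0\simeq X^1}D_t\big(\MS(X^0)\|\MS(X^1)\big),
\]
where $X^0=(x_1^0,x_2,\dots,x_n)$ and $X^1=(x_1^1,x_2,\dots,x_n)$. The protocol is $(\eps,\delta)$-DP if $\delta_n(\eps)\le\delta$.
\end{definition}

The function $h$ is convex and nonincreasing, with $h(0)=1$. Adding a background user is a post-processing, so $\delta_n(\eps)$ is nonincreasing in $n$.

\begin{definition}[Dominating Pair~\cite{ZDW22}]
A pair $(P,Q)$ of distributions with positive densities \emph{dominates} $\R$ if $h(s)\le D_s(P\|Q)$ for all $s\ge0$. Inputs $a,b$ form a \emph{worst pair} if $(\R(a),\R(b))$ dominates $\R$.
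\end{definition}

Since $D_s(Q\|P)=1-s+sD_{1/s}(P\|Q)$, the pair $(Q,P)$ then dominates $\R$ as well.

The \emph{joint composition} $\R_1\times\dots\times\R_m$ maps $(x^1,\dots,x^m)\in\mathbb X^1\times\dots\times\mathbb X^m$ to the product of the distributions $\R_j(x^j)$. We write $\R^{\times m}$ when all factors equal $\R$. Neighboring datasets may differ in all attributes of one user. If $(P_j,Q_j)$ dominates $\R_j$ for each $j$, then $(\prod_jP_j,\prod_jQ_j)$ dominates the joint composition~\cite{ZDW22}.

For integrable real random variables, $X\cx Y$ means that $\E f(X)\le\E f(Y)$ for all convex $f$. We use the following standard facts.

\begin{property}[Convex Order~\cite{SS07,Str65}]\label{prop:cx}
\leavevmode
\begin{enumerate}
\item Suppose $\E X=\E Y$. Then $X\cx Y$ if and only if $\E[X-z]_+\le\E[Y-z]_+$ for all $z\in\mathbb R$. Equivalently, $\E[X-z]_+\le\E[Y-z]_+$ and $\E[-X-z]_+\le\E[-Y-z]_+$ for all $z\ge0$.
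\item The order is preserved by sums of independent variables.
\item If $X\cx Y$, there is a Markov kernel that produces from $X$ a variable $Y'$ with the law of $Y$ and with $\E[Y'\mid X]=X$.
\end{enumerate}
\end{property}

\section{Review of Existing Analysis Techniques}\label{sec:review}

For an integrable random variable $G$ with i.i.d.\ copies $G_i$, put
\[
\Phi_n(G)=\frac1n\,\E\Big[\sum_{i=1}^nG_i\Big]_+ .
\]
By Property~\ref{prop:cx}, $\Phi_n$ is monotone in the convex order. Given an integrable function $v$ and a positive function $w$ with $\int w\le1$, let $G(v,w)$ equal $v(y)/w(y)$ when $y$ is drawn from the sub-probability density $w$, and equal $0$ with the remaining probability. Then
\begin{equation}\label{eq:stoploss}
\E\,G(v,w)=\int v,\qquad \E[\pm G(v,w)-z]_+=\int[\pm v-zw]_+\quad(z\ge0).
\end{equation}
In particular,
\begin{equation}\label{eq:mono}
w'\le w\quad\Longrightarrow\quad G(v,w)\cx G(v,w').
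\end{equation}
For given neighboring datasets we always take $v=\R(x_1^0)-t\,\R(x_1^1)$, so that $\int v=1-t$.

\paragraph{Constant backgrounds.}
If $x_2=\dots=x_n$, then~\cite[Theorem~14]{SCW25}
\begin{equation}\label{eq:const}
D_t\big(\MS(X^0)\|\MS(X^1)\big)=\Phi_n\big(G(v,\R(x_2))\big).
\end{equation}
Indeed, the density of $\MS(X^0)-t\,\MS(X^1)$ relative to $\R(x_2)^n$ is $\frac1n\sum_iv(y_i)/\R(x_2)(y_i)$.

\paragraph{Decompositions.}
For a pure LDP randomizer let $\underline{\R}=\inf_x\R(x)$. In the \emph{blanket pair}, user 1 reports as usual, and each other user either draws a report from the sub-probability density $\underline{\R}$ or sends nothing. The divergence of this pair is $\Phi_n(G(v,\underline{\R}))$. It bounds the divergence for every background~\cite[Theorem~13]{SCW25}. By a \emph{decomposition} we mean one in the general clone framework of~\cite{SCW25}. The only fact we need about them is that none gives a smaller bound than the blanket pair~\cite[Theorem~6]{SCW25}.

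\section{Swap Coupling and the Pairwise Bound}\label{sec:swap}

The blanket first takes the minimum of the background densities and then forms a GPARV. We form one GPARV for each background user and then take their maximum in the convex order.

\subsection{The envelope of a background}

\begin{definition}[Envelope]
For neighboring datasets, let $g_i=G(v,\R(x_i))$ for $2\le i\le n$. Their \emph{envelope} is the random variable $H$ defined by
\[
\E[H-z]_+=\max_{2\le i\le n}\E[g_i-z]_+\qquad(z\in\mathbb R).
\]
\end{definition}

The right side is a convex function $u(z)$, with $u(z)\to0$ as $z\to\infty$ and $u(z)+z\to1-t$ as $z\to-\infty$. So one plus its right derivative is a distribution function, which defines $H$. We have $\E H=1-t$ and $g_i\cx H$. Moreover $H\cx G$ whenever $g_i\cx G$ for all $i$.

\begin{theorem}[Envelope Reduction]\label{thm:swap}
For all neighboring datasets $X^0\simeq X^1$ and all $\eps\ge0$,
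\[
D_t\big(\MS(X^0)\|\MS(X^1)\big)\le\Phi_n(H).
\]
\end{theorem}

The idea is to cancel a positive contribution of user 1 against a negative one, by exchanging that user's report with a single background report. The exchange involves only two users, so no component has to be shared by everyone.

\begin{proof}
Let $Y_i\sim\R(x_i)$ be independent, and realize $g_i$ as $v(Y_i)/\R(x_i)(Y_i)$. By Property~\ref{prop:cx}(3), we can attach to each $Y_i$ a variable $H_i$ with the law of $H$ and with $\E[H_i\mid Y_i]=g_i$, keeping the pairs $(Y_i,H_i)$ independent. Put $A_i=[H_i]_+$ and $B_i=[H_i]_-$.

Jensen's inequality gives $\E[A_i\mid Y_i]\ge[g_i]_+$. Both sides have mean $\int[v]_+$, by the definition of $H$ at $z=0$, so they are equal almost surely. It follows that $\E[B_i\mid Y_i]=[g_i]_-$ too. Hence, for every bounded measurable $f$,
\begin{equation}\label{eq:bias}
\E[A_if(Y_i)]=\int f\,[v]_+,\qquad \E[B_if(Y_i)]=\int f\,[v]_- .
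\end{equation}

Let $(Y_i',H_i')$ be an independent copy of $(Y_i,H_i)$, with parts $A_i',B_i'$. Let $H_1$ be one more independent copy of $H$, with parts $A_1,B_1$. Write
\[
\boldsymbol Y=(Y_2,\dots,Y_n),\qquad A=\sum_{i=2}^nA_i,\qquad B=\sum_{i=2}^nB_i .
\]
Below, a term with a zero factor in its numerator is read as zero.

The divergence is the supremum of $T_+-T_-$ over symmetric measurable $F:\mathbb Y^n\to[0,1]$, where
\[
T_\pm=\int[v(y)]_\pm\,\E F(y,\boldsymbol Y)\,\mathrm dy .
\]
In $T_+$, insert $1=\mathbf 1\{B=0\}+\sum_{i\ge2}B_i/B$. In the $i$-th term, apply \eqref{eq:bias} to $(Y_i',H_i')$. This gives
\begin{equation}\label{eq:plus}
T_+\le\E[A_1;B=0]+\sum_{i=2}^n\E\Big[F(Y_i',\boldsymbol Y)\,\frac{A_i'B_i}{B}\Big].
\end{equation}
In the same way, using $1\ge\sum_{i\ge2}A_i/A$,
\[
T_-\ge\sum_{i=2}^n\E\Big[F(Y_i',\boldsymbol Y)\,\frac{B_i'A_i}{A}\Big].
\]
Now exchange $(Y_i,H_i)$ and $(Y_i',H_i')$ in the $i$-th term. This preserves the joint law, and it preserves $F(Y_i',\boldsymbol Y)$ because $F$ is symmetric. The fraction becomes $A_i'B_i/(A-A_i+A_i')$. Since $A_i=0$ whenever $B_i>0$, we obtain
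\begin{equation}\label{eq:minus}
T_-\ge\sum_{i=2}^n\E\Big[F(Y_i',\boldsymbol Y)\,\frac{A_i'B_i}{A+A_i'}\Big].
\end{equation}

Subtract \eqref{eq:minus} from \eqref{eq:plus} and use $0\le F\le1$. The resulting bound no longer involves the reports, so each $A_i'$ may be replaced by $A_1$:
\begin{align*}
T_+-T_-&\le\E[A_1;B=0]+\sum_{i=2}^n\E\Big[A_1B_i\Big[\frac1B-\frac1{A+A_1}\Big]_+\Big]\\
&=\E\Big[\frac{A_1}{A+A_1}\,[A+A_1-B]_+\Big].
\end{align*}
When $A_1>0$ we have $B_1=0$, and then $A+A_1-B=\sum_{i=1}^nH_i$. The last expectation is therefore
\[
\E\Big[\frac{A_1}{A_1+\dots+A_n}\Big[\sum_{i=1}^nH_i\Big]_+\Big].
\]
It equals $\Phi_n(H)$, because $H_1,\dots,H_n$ are i.i.d.
\end{proof}

By \eqref{eq:const}, equality holds for constant backgrounds. By \eqref{eq:mono}, the bound is never larger than the blanket bound.

\subsection{Two inputs suffice}

Each $g_i$ involves three inputs. Its tails are nevertheless controlled by pairs.

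\begin{lemma}\label{lem:three}
For all neighboring datasets and all $z\ge0$,
\[
\E[H-z]_+\le h(t+z),\qquad \E[-H-z]_+\le t\,h\Big(\frac{1+z}t\Big).
\]
\end{lemma}

\begin{proof}
All $g_i$ have the same mean as $H$, so $\E[-H-z]_+=\max_i\E[-g_i-z]_+$. It thus suffices to prove both bounds for each $g_i$. Let $p=\R(x_1^0)$, $q=\R(x_1^1)$ and $r=\R(x_i)$. By convexity of $[\,\cdot\,]_+$,
\begin{align*}
[p-tq-zr]_+&\le\tfrac t{t+z}[p-(t+z)q]_++\tfrac z{t+z}[p-(t+z)r]_+,\\
[tq-p-zr]_+&\le\tfrac1{1+z}[tq-(1+z)p]_++\tfrac z{1+z}[tq-(1+z)r]_+ .
\end{align*}
Integrate and use \eqref{eq:stoploss}.
\end{proof}

\begin{definition}[Pairwise GPARV]\label{def:pair}
Let $(P,Q)$ dominate $\R$. Let $w=Q$ on $\{P>tQ\}$ and $w=P$ elsewhere. Since $w\le P$, we have $\int w\le1$. Define
\[
G^{\mathsf P}=G(P-tQ,\,w),\qquad \Delta_n(\eps)=\Phi_n(G^{\mathsf P}).
\]
\end{definition}

\begin{theorem}[Pairwise Bound]\label{thm:pair}
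If $(P,Q)$ dominates $\R$, then for all $n\ge2$ and $\eps\ge0$,
\[
\delta_n(\eps)\le\Delta_n(\eps)\le\Phi_n\big(G(P-tQ,\min\{P,Q\})\big).
\]
\end{theorem}

\begin{proof}
By \eqref{eq:stoploss}, $\E G^{\mathsf P}=1-t$, and for $z\ge0$,
\begin{equation}\label{eq:GP}
\E[G^{\mathsf P}-z]_+=D_{t+z}(P\|Q),\qquad \E[-G^{\mathsf P}-z]_+=t\,D_{(1+z)/t}(Q\|P).
\end{equation}
Lemma~\ref{lem:three} gives $H\cx G^{\mathsf P}$, so the first inequality follows from Theorem~\ref{thm:swap}. The second follows from \eqref{eq:mono}.
\end{proof}

The last expression in the theorem is the blanket bound of a randomizer whose only output distributions are $P$ and $Q$. It is valid even though the other users need not contain $\min\{P,Q\}$ as a component.

\begin{example}
Binary randomized response dominates every $\eps_0$-LDP randomizer~\cite{KOV15}. Its blanket pair is the stronger clone pair with clone probability $1/(e^{\eps_0}+1)$. So Theorem~\ref{thm:pair} contains, for non-interactive protocols, the generic bound first claimed in~\cite{FMT23}.
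\end{example}

\subsection{Pairwise bounds of the joint composition}

The variable $G^{\mathsf P}$ is determined by the privacy loss $\ell=\log(P/Q)$. It equals $e^\ell-t$ on $\{\ell>\eps\}$, weighted by $Q$, and $1-te^{-\ell}$ on $\{\ell\le\eps\}$, weighted by $P$. For a joint composition, $\ell=\ell_1+\dots+\ell_m$ is a sum of independent PLRVs. We therefore convolve the $m$ PLRVs, form $G^{\mathsf P}$, and evaluate $\Phi_n$. For pure LDP, the FFT routine of~\cite{SCW25} gives an upper bound on the last step without modification.

The next theorem needs only the guarantees that the factors have after shuffling.

\begin{theorem}[Crowd Sizes Multiply]\label{thm:mult}
For $1\le j\le m$, let $a_j,b_j$ be a worst pair for $\R_j$, and let $n_j\ge2$. Let $\mu_j,\nu_j,\mu_j',\nu_j'$ be the output distributions of $\mathcal S\circ\R_j^{n_j}$ on
\[
(a_j,b_j,\dots,b_j),\quad(b_j,b_j,\dots,b_j),\quad(a_j,a_j,\dots,a_j),\quad(b_j,a_j,\dots,a_j),
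\]
respectively. If $n\ge n_1\cdots n_m$, the joint composition satisfies
\[
\delta_n(\eps)\le D_t\Big(\prod_j(\mu_j\times\mu_j')\,\Big\|\,\prod_j(\nu_j\times\nu_j')\Big).
\]
In particular, if each $\mathcal S\circ\R_j^{n_j}$ is $(\eps_j,\delta_j)$-DP, then the shuffled joint composition is $(2\sum_j\eps_j,2\sum_j\delta_j)$-DP.
\end{theorem}

\begin{proof}
We may assume $n=n_1\cdots n_m$. Write $\langle X\rangle_k$ for the average of $k$ i.i.d.\ copies of $X$. Let $P_j=\R_j(a_j)$ and $Q_j=\R_j(b_j)$. Take independent variables $L_j$, with the law of $P_j/Q_j$ under $Q_j$, and $L_j'$, with the law of $Q_j/P_j$ under $P_j$. Put $L=\prod_jL_j$ and $L'=\prod_jL_j'$. Both have mean $1$, so Jensen's inequality gives
\[
\E[L-tL'-z]_+\ge\E[L-t-z]_+,\qquad \E[tL'-L-z]_+\ge\E[tL'-1-z]_+ .
\]
By \eqref{eq:GP}, the pairwise GPARV of $(\prod_jP_j,\prod_jQ_j)$ satisfies $G^{\mathsf P}\cx L-tL'$. Therefore
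\begin{equation}\label{eq:two}
\delta_n(\eps)\le\E\big[\langle L\rangle_n-t\langle L'\rangle_n\big]_+ ,
\end{equation}
where the two averages are independent.

For i.i.d.\ $Z_i$ and fixed weights $w_i\ge0$, Jensen's inequality gives $\sum_iw_iZ_i\cx(\sum_iw_i)Z_1$. Let $X,X'$ be independent, nonnegative and integrable, and let subscripts denote independent copies. Then
\[
\sum_{i\le k}\sum_{l\le k'}X_{il}X'_{il}\ \cx\ \sum_{i\le k}X_i\sum_{l\le k'}X'_{il}\ \cx\ \Big(\sum_{i\le k}X_i\Big)\Big(\sum_{l\le k'}X'_l\Big).
\]
For the first step, condition on the $X'_{il}$ and treat each $i$ separately. For the second, condition on the $X_i$. Thus $\langle XX'\rangle_{kk'}\cx\langle X\rangle_k\langle X'\rangle_{k'}$. By induction, $\langle L\rangle_n\cx\prod_j\langle L_j\rangle_{n_j}$, and likewise for $L'$.

The function $[x-ty]_+$ is convex in each argument, so \eqref{eq:two} is at most
\[
\E\Big[\prod_j\langle L_j\rangle_{n_j}-t\prod_j\langle L_j'\rangle_{n_j}\Big]_+ .
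\]
The two products are the densities of $\prod_j(\mu_j\times\mu_j')$ and $\prod_j(\nu_j\times\nu_j')$ relative to $\prod_j(\nu_j\times\mu_j')$. This proves the inequality. The last claim follows by basic composition of the $2m$ pairs.
\end{proof}

\section{Tightness for Joint Composition}\label{sec:tight}

\subsection{Symmetric randomizers and any number of users}

\begin{definition}[Symmetric Randomizer and Separation]
A finite randomizer with at least three inputs is \emph{symmetric} if, for every permutation $\pi$ of $\mathbb X$, there is a permutation $\sigma$ of $\mathbb Y$ with $\R(\pi x)(\sigma y)=\R(x)(y)$ for all $x,y$. Let $\eps_0$ be its exact LDP parameter. For distinct inputs $a,b,c$ and $Y\sim\R(c)$, put
\[
U=\frac{\R(a)(Y)}{\R(c)(Y)},\qquad V=\frac{\R(b)(Y)}{\R(c)(Y)},\qquad
\beta(\R)=\E\Big[U\,\frac{(\sqrt U-\sqrt V)^2}{U+V}\ ;\ U=e^{\eps_0}\Big].
\]
\end{definition}

By symmetry, $(U,V)$ is exchangeable, its law does not depend on $a,b,c$, and the largest value of $U$ is $e^{\eps_0}$. Any two distinct inputs form a worst pair.

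\begin{example}
On domains of size at least three, $k$-RR, BLH, RAPPOR and OUE, as defined in~\cite{SCW25}, are symmetric. Each has an output that is $e^{\eps_0}$ times more likely under $a$ than under every other input. For $k$-RR this is $a$ itself. For RAPPOR and OUE it is the unit vector of $a$. For BLH it is the indicator function of $a$ together with the bit $1$. Hence $\beta>0$ whenever $\eps_0>0$. For $k$-RR,
\[
\beta=\frac{e^{\eps_0}}{e^{\eps_0}+k-1}\cdot\frac{(e^{\eps_0/2}-1)^2}{e^{\eps_0}+1}.
\]
\end{example}

\begin{theorem}[Tightness for All $n$]\label{thm:tight}
Let $\R^\times$ be the joint composition of symmetric randomizers $\R_1,\dots,\R_m$. Let $a,b,c$ be inputs that are pairwise distinct in every coordinate, and let $\Delta_n$ be defined by the dominating pair $(\R^\times(a),\R^\times(c))$. Put
\[
\eta=\prod_{j=1}^m\big(1-\beta(\R_j)\big),\qquad \kappa=1-2(e^\eps\eta)^{2/3},
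\]
and assume $\kappa>0$. Then for every $n\ge2$, with $X^0=(a,c,\dots,c)$ and $X^1=(b,c,\dots,c)$,
\[
\delta_n(\eps)\le\Delta_n(\eps)\le\frac1\kappa\,D_{e^{\kappa\eps}}\big(\MS(X^0)\|\MS(X^1)\big)\le\frac1\kappa\,\delta_n(\kappa\eps).
\]
\end{theorem}

Let $(U_j,V_j)$ be the ratios in coordinate $j$. For the rest of this subsection, $U=\prod_jU_j$ and $V=\prod_jV_j$. The next lemma says that $V$ is small compared with $U$, however far we go into the tail of $U$. This is why the theorem needs no condition on $n$ or $\delta$.

\begin{lemma}\label{lem:sep}
For every nondecreasing $\varphi:(0,\infty)\to[0,\infty)$,
\[
\E\big[\sqrt{UV}\,\varphi(U)\big]\le\eta\,\E\big[U\varphi(U)\big].
\]
\end{lemma}

\begin{proof}
Define $\tE[X]=\E[UX]$. This is the expectation when the report is drawn from $\R^\times(a)$, so the coordinates remain independent. We must show that $\tE[\sqrt{V/U}\,\varphi(U)]\le\eta\,\tE\varphi(U)$.

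Let $\mathcal F$ be generated by the unordered pairs $\{U_j,V_j\}$. Given $\{U_j,V_j\}=\{u,u'\}$ with $u\ne u'$, exchangeability shows that $U_j=u$ has probability $u/(u+u')$ under $\tE$. Hence
\[
\tE\big[\sqrt{V/U}\,\big|\,\mathcal F\big]=\prod_jT_j,\qquad T_j=\frac{2\sqrt{U_jV_j}}{U_j+V_j}\le1 .
\]
Given $\mathcal F$, the product $UV$ is fixed, so $\sqrt{V/U}$ is a decreasing function of $U$. Its conditional covariance with $\varphi(U)$ is therefore nonpositive, and
\[
\tE\big[\sqrt{V/U}\,\varphi(U)\big]\le\tE\Big[\varphi(U)\prod_jT_j\Big].
\]

Let $u_j^*$ be the largest value of $U_j$. Set $\psi_j(u_j^*)=\tE[T_j\mid U_j=u_j^*]$, and $\psi_j(u)=1$ for $u<u_j^*$. Then $\psi_j$ is nonincreasing, $\tE[T_j\mid U_j]\le\psi_j(U_j)$, and $\tE\psi_j(U_j)=1-\beta(\R_j)$. Conditioning on $U_1,\dots,U_m$ gives
\[
\tE\Big[\varphi(U)\prod_jT_j\Big]\le\tE\Big[\varphi(U)\prod_j\psi_j(U_j)\Big]\le\eta\,\tE\varphi(U).
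\]
The last step is Harris's inequality: a coordinatewise nondecreasing function and a coordinatewise nonincreasing function of independent variables have nonpositive covariance~\cite{EPW67}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight}]
Only the middle inequality needs proof. We first show that for $\alpha,\alpha'>0$ and $z\ge0$,
\begin{equation}\label{eq:cancel}
\E[\alpha U-\alpha'V-z]_+\ge\E[(\alpha-2\theta)U-z]_+,\qquad\text{where }\theta=(\alpha^2\alpha'\eta^2)^{1/3}.
\end{equation}
We may assume $2\theta<\alpha$. Take $\varphi(u)=[\alpha-\theta-z/u]_+$. On the event $\{\alpha'V\le\theta U\}$ we have $[\alpha U-\alpha'V-z]_+\ge U\varphi(U)$. By Lemma~\ref{lem:sep},
\[
\E[U\varphi(U);\alpha'V>\theta U]\le\sqrt{\alpha'/\theta}\;\E\big[\sqrt{UV}\varphi(U)\big]\le\frac\theta\alpha\,\E[U\varphi(U)].
\]
So the left side of \eqref{eq:cancel} is at least $(1-\theta/\alpha)\,\E[(\alpha-\theta)U-z]_+$, which is at least the right side. By exchangeability, \eqref{eq:cancel} also holds with $U$ and $V$ interchanged.

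Let $s=1+\kappa(t-1)$ and $g=U-sV$. Since $1\le s\le t$, both $2(s\eta^2)^{1/3}$ and $2(s\eta)^{2/3}$ are at most $1-\kappa$. Also $s-(1-\kappa)=\kappa t$. Applying \eqref{eq:cancel} with $(\alpha,\alpha')=(1,s)$ and with $(\alpha,\alpha')=(s,1)$ gives
\[
\E[g-z]_+\ge\E[\kappa U-z]_+,\qquad \E[-g-z]_+\ge\E[\kappa tV-z]_+ .
\]
For our dominating pair, symmetry gives $D_u(P\|Q)=D_u(Q\|P)=\E[U-u]_+=\E[V-u]_+$. So by \eqref{eq:GP},
\[
\E[\kappa G^{\mathsf P}-z]_+=\E[\kappa U-\kappa t-z]_+,\qquad
\E[-\kappa G^{\mathsf P}-z]_+=\E[\kappa tV-\kappa-z]_+ .
\]
Finally, $\E g=1-s=\kappa\,\E G^{\mathsf P}$. Hence $\kappa G^{\mathsf P}\cx g$, and \eqref{eq:const} gives
\[
\kappa\Delta_n(\eps)\le\Phi_n(g)=D_s\big(\MS(X^0)\|\MS(X^1)\big).
\]
The claim follows because $s\ge e^{\kappa\eps}$.
\end{proof}

\subsection{Arbitrary finite randomizers}

We now drop symmetry. In the rest of this section, $\R$ is a fixed finite randomizer with exact LDP parameter $\eps_0\in(0,\infty)$. The curves $h_m$ and $\delta_n$ are those of $\R^{\times m}$.

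\begin{theorem}[Asymptotic Privacy Curve]\label{thm:asym}
Fix $\eps>0$ and $\zeta\in(0,1)$. Along every sequence of pairs $(n,m)$ with $n\to\infty$ and $\log n\le(1-\zeta)m\eps_0$,
\[
\delta_n(\eps)=(1+o(1))\,h_m\big(n(e^\eps-1)\big).
\]
\end{theorem}

The proof is in Appendix~\ref{app:asym}. In this range, shuffling turns the local guarantee $(\eps_{\mathrm{loc}},\delta)$ of the tuple into $\eps=\log(1+e^{\eps_{\mathrm{loc}}}/n)$, with asymptotically the same $\delta$. The error is relative, so the statement remains informative when $\delta$ is exponentially small. Some upper limit on $n$ is necessary: the right side vanishes once $n(e^\eps-1)\ge e^{m\eps_0}$, whereas $\delta_n(\eps)>0$ for all $\eps<m\eps_0$ by \eqref{eq:const}.

\subsection{Decompositions lose exponentially}

We first record a simple consequence of the envelope reduction.

\begin{lemma}\label{lem:crude}
For every local randomizer and every $M>0$, $\ \delta_n(\eps)\le h(M/t)+\sqrt{(1+t)M/n}$.
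\end{lemma}

\begin{proof}
Since $h$ is nonincreasing, Lemma~\ref{lem:three} gives
\begin{equation}\label{eq:tails}
\E[H-z]_+\le h(z),\qquad\E[-H-z]_+\le t\,h(z/t)\qquad(z\ge0).
\end{equation}
In particular $\E|H|\le1+t$. Let $Z$ be $H$ clipped to $[-M,M]$. Then $\E Z^2\le(1+t)M$ and
\begin{equation}\label{eq:clip}
H\le Z+[H-M]_+,\qquad \E Z=1-t-\E[H-M]_++\E[-H-M]_+ .
\end{equation}
Thus $\Phi_n(H)\le\sqrt{\E Z^2/n}+[\E Z]_++\E[H-M]_+$. The last two terms add up to
\[
\max\big\{\E[H-M]_+,\ 1-t+\E[-H-M]_+\big\}.
\]
This is at most $h(M/t)$, by \eqref{eq:tails} and $h\le1$. Now apply Theorem~\ref{thm:swap}.
\end{proof}

Choose inputs $a,b$ that maximize $\mathrm{KL}(\R(a)\|\R(b))$, and define
\[
K=\sum_y\R(a)(y)\log\frac{\R(a)(y)}{\R(b)(y)},\qquad
K_{\mathsf B}=\sum_y\R(a)(y)\log\frac{\R(a)(y)}{\underline{\R}(y)} .
\]

\begin{theorem}[True and Decomposition Thresholds]\label{thm:threshold}
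We have $0<K<K_{\mathsf B}$. Fix $\eps\ge0$ and $r>0$, let $n=\lceil e^{rm}\rceil$, and let $m\to\infty$.
\begin{enumerate}
\item If $r<K$, then $\delta_n(\eps)\to1$.
\item If $r>K$, then $\delta_n(\eps)\le e^{-\Omega(m)}$.
\item If $r<K_{\mathsf B}$, then every decomposition-based upper bound on $\delta_n(\eps)$ tends to $1$.
\end{enumerate}
\end{theorem}

\begin{proof}
As $\eps_0>0$, we have $K>0$ and $\R(a)\ne\R(b)$. The inequality $\underline{\R}\le\R(b)$ is strict wherever $\R(a)<\R(b)$, so $K_{\mathsf B}>K$. Put $P=\R(a)^m$ and $Q=\R(b)^m$.

(1) Take $r<r'<K$ and $E=\{P\ge e^{r'm}Q\}$. The law of large numbers gives $P(E)\to1$, and $Q(E)\le e^{-r'm}$. Let user 1 report from $P$ or $Q$, and let all others report from $Q$. The probability that some report lies in $E$ tends to $1$ in the first case. In the second case it is at most $ne^{-r'm}\to0$.

(2) Take $K<r'<r$. For any two inputs of $\R^{\times m}$, the privacy loss is a sum of $m$ independent variables in $[-\eps_0,\eps_0]$, each of mean at most $K$. Hoeffding's inequality gives $h_m(e^{r'm})\le\exp(-(r'-K)^2m/(2\eps_0^2))$. Apply Lemma~\ref{lem:crude} with $M=te^{r'm}$.

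(3) It suffices to treat the blanket pair in which user 1 reports from $P$ or $Q$. The blanket of $\R^{\times m}$ is the product measure $W=\underline{\R}^m$. Take $r<r'<K_{\mathsf B}$ and $E=\{P\ge e^{r'm}W\}\cap\{P>Q\}$. The law of large numbers gives $P(E)\to1$ and $Q(E)\to0$, and $W(E)\le e^{-r'm}$. The probability that some report lies in $E$ tends to $1$ in the first case, and is at most $Q(E)+nW(E)\to0$ in the second.
\end{proof}

For $k$-RR we have $K_{\mathsf B}/K=e^{\eps_0}/(e^{\eps_0}-1)$, which is about $10.5$ at $\eps_0=0.1$. So where $N$ users are enough, decompositions ask for more than $N^{10}$ once $m$ is large.

\begin{remark}
For fixed $\eps$ and fixed $\delta\in(0,1)$, the smallest sufficient crowd for $\R^{\times m}$ is $e^{(K+o(1))m}$. Taking $\R_1=\R_2=\R^{\times m}$ with $\R$ symmetric shows that $n_1n_2$ in Theorem~\ref{thm:mult} cannot be replaced by $(n_1n_2)^{1-\xi}$ for any fixed $\xi>0$.
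\end{remark}

\begin{example}
The gain is already visible with four attributes. Take BLH with $\eps_0=1$ per attribute, in the large-domain form used in~\cite{SCW25}. At $\eps=0$, the variance of the GPARV is
\begin{align*}
2\Big(\big(\tfrac{1+e^2}{1+e}\big)^4-\big(\tfrac{1+e}2\big)^4\Big)&\approx27.9&&\text{for the blanket,}\\
2\,\E[(U-1)^2;U>1]&\approx8.6&&\text{for the pairwise bound,}\\
2\big(\cosh^4(1)-\cosh^8(\tfrac12)\big)&\approx6.1&&\text{for the lower bound \eqref{eq:const} with background $c$.}
\end{align*}
In the Gaussian regime, this variance governs the number of users that a bound requires~\cite{TL26}.
\end{example}

\section{Discussion: The Most Vulnerable Pair}\label{sec:discussion}

The conjecture in~\cite[Section~7]{SCW25} rests on two heuristics: the background should avoid both inputs of user 1, and it should be constant. For symmetric randomizers, the second is exactly right once the first is imposed.

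\begin{corollary}
Let $\R$ be symmetric and $x_1^0\ne x_1^1$. For every $n\ge2$ and $\eps\ge0$, a constant background maximizes $D_t(\MS(X^0)\|\MS(X^1))$ among all backgrounds that avoid $x_1^0$ and $x_1^1$.
\end{corollary}

\begin{proof}
For such backgrounds all $g_i$ have the same law, which is then the law of $H$. Compare Theorem~\ref{thm:swap} with \eqref{eq:const}.
\end{proof}

The first heuristic can fail. Consider $k$-RR with $k\ge3$, $\lambda=e^{\eps_0}>1$ and $p=1/(\lambda+k-1)$. Choose $t<\lambda$ so close to $\lambda$ that $(n-1)(\lambda-t)\le(t-1)/\lambda$. If the background is a third input, the sum in \eqref{eq:const} is positive only when all $n$ reports equal $x_1^0$, and the divergence is $p^n(\lambda-t)$. If the background is $x_1^0$, the same event contributes $\lambda^{n-1}p^n(\lambda-t)$, which is larger. So the conjectured pair is not the worst for every $\eps$. Theorem~\ref{thm:tight} gives a form of the conjecture that does hold.

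\section{Limitation}\label{sec:limitation}

The upper bounds hold for all $n$ and $m$, but the two tightness results have restricted scope. Theorem~\ref{thm:tight} needs symmetric factors with at least three inputs, and it is sharp only when $e^\eps\eta$ is small. Theorem~\ref{thm:asym} needs a fixed finite randomizer, a fixed $\eps>0$ and $\log n\le(1-\zeta)m\eps_0$. We do not claim tightness outside these cases. If a randomizer has no worst pair, the pairwise bound may exceed the blanket bound, although the envelope bound never does.

We do not treat randomizers that depend on earlier reports. We have also not run numerical experiments. The range of $G^{\mathsf P}$ grows exponentially with $m$, so a uniform FFT grid becomes expensive for long tuples.

\section{Conclusion}

Amplification by shuffling can be bounded from the pairwise privacy of a local randomizer, without any component common to all users. This makes PLRV accounting available for joint compositions. For many-attribute compositions of the standard symmetric frequency oracles at bounded $\eps$, the resulting bound is asymptotically exact for every number of users, while every decomposition requires exponentially more users than necessary.

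\appendix

\section{Proof of Theorem~\ref{thm:asym}}\label{app:asym}

Write $h=h_m$. For two inputs of $\R^{\times m}$ with output distributions $P$ and $Q$, we have $D_s(P\|Q)=\E_P[1-se^{-\ell}]_+$. Here $\ell=\log(P/Q)=\sum_j\ell_j$ is a sum of independent terms in $[-\eps_0,\eps_0]$.

\subsection{Regularity of the local curve}

\begin{lemma}\label{lem:reg}
\leavevmode
\begin{enumerate}
\item For each $\zeta'\in(0,1)$ there is $C\ge2$ such that $h(s/2)\le C\,h(s)$ for all large $m$ and all $0<s\le e^{(1-\zeta')m\eps_0}$.
\item For each fixed $J\ge1$, $\ \sup_{s>0}\big(h(s/J)-h(s)\big)=O(m^{-1/2})$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) Let $\rho>0$ be the smallest of the probabilities $\R(x)(y)$. Let $d>0$ be the gap between $\eps_0$ and the next largest value of $\log(\R(x)(y)/\R(x')(y))$. Take inputs that attain $h(s)$, and put $\varphi(u)=[1-se^{-u}]_+$.

Fix $j$, and replace the $j$-th coordinates of the two inputs by a pair whose privacy loss can equal $\eps_0$. It does so with probability at least $\rho$. Hence
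\[
h(se^d)\ge\rho\,\E_P\,\varphi(\ell-\ell_j+\eps_0-d)\ge\rho\,\E_P[\varphi(\ell);\ell_j<\eps_0].
\]
Let $N$ count the indices $j$ with $\ell_j<\eps_0$. Averaging over $j$ gives
\[
\E_P[\varphi(\ell);N\ge\zeta'm/4]\le\frac4{\zeta'\rho}\,h(se^d).
\]
If $N<\zeta'm/4$, then $\ell\ge(m-2N)\eps_0\ge\log s+\zeta'm\eps_0/2$. For large $m$ this implies $\varphi(\ell-d)\ge\frac12$. So
\[
\E_P[\varphi(\ell);N<\zeta'm/4]\le2\,\E_P\,\varphi(\ell-d)\le2\,h(se^d).
\]
Thus $h(s)\le(2+4/(\zeta'\rho))\,h(se^d)$. Applying this at the points $se^{-kd}$, for $1\le k\le\lceil(\log2)/d\rceil$, proves the claim.

(2) Take inputs that attain $h(s/J)$. We may assume that their output distributions differ in every coordinate, since changing a coordinate in which they agree cannot decrease the divergence. The variances of the $\ell_j$ are then bounded below by a positive constant. By the Berry--Esseen theorem, $\ell$ lies in any given unit interval with probability $O(m^{-1/2})$. Summing over unit intervals,
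\[
h(s/J)-h(s)\le\E_P\big[\min\{1,se^{-\ell}\};\,\ell>\log(s/J)\big]=O(m^{-1/2}).\qedhere
\]
\end{proof}

Put $\tau=t-1$, $s_*=n\tau$ and $\delta_*=h(s_*)$. The hypotheses give $m\to\infty$ and, eventually, $s_*\le e^{(1-\zeta/2)m\eps_0}$, so $\delta_*>0$. Take $C$ from Lemma~\ref{lem:reg} with $\zeta'=\zeta/2$, and let $\alpha=\log_2C$. Then
\begin{equation}\label{eq:poly}
h(s)\le C\,(s_*/s)^\alpha\,\delta_*\qquad(0<s\le s_*).
\end{equation}
By passing to subsequences, we may assume that either $\delta_*\to0$ or $\delta_*$ is bounded away from $0$.

\subsection{Lower bound}

Let $P,Q$ attain $h(s_*)$, and let all background users report from $Q$. Let $L_1,\dots,L_n$ be i.i.d.\ with the law of $P/Q$ under $Q$. Put
\[
p=\Pr[L_1>s_*],\qquad q=\E[L_1;L_1>s_*]=\delta_*+s_*p .
\]
Restricting the expectation in \eqref{eq:const} to the event that exactly one $L_i$ exceeds $s_*$ gives
\begin{align*}
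\delta_n(\eps)&\ge(q-ntp)(1-p)^{n-1}+(n-1)p(1-q)(1-p)^{n-2}\\
&\ge(1-p)^{n-1}\big(\delta_*-p-npq\big).
\end{align*}
Moreover,
\[
\tfrac12s_*p\le D_{s_*/2}(P\|Q)-D_{s_*}(P\|Q)\le h(s_*/2)-h(s_*).
\]
If $\delta_*\to0$, then $np$ and $q$ are $O(\delta_*)$ by Lemma~\ref{lem:reg}(1). If $\delta_*$ is bounded away from $0$, then $np\to0$ by Lemma~\ref{lem:reg}(2). In both cases $\delta_n(\eps)\ge(1-o(1))\delta_*$.

\subsection{Upper bound}

Suppose first that $\delta_*$ is bounded away from $0$. For fixed $\theta\in(0,\tau)$, Lemma~\ref{lem:crude} with $M=\theta n$ and Lemma~\ref{lem:reg}(2) give $\delta_n(\eps)\le\delta_*+o(1)+\sqrt{(1+t)\theta}$. Letting $\theta\to0$ settles this case.

Now suppose $\delta_*\to0$. Fix $\xi\in(0,\frac14)$, and set
\[
\gamma=\frac1{1+\alpha},\qquad\theta=\frac{\gamma\xi\tau}4,\qquad M=\theta n .
\]
Let $H$ be the envelope of any neighboring datasets, and let $Z$ be $H$ clipped to $[-M,M]$. The implied constants below may depend on $\xi$, but not on the datasets.

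By \eqref{eq:tails}, \eqref{eq:clip} and \eqref{eq:poly}, we have $\E Z\le-\tau+O(\delta_*)$, which is at most $-(1-\xi)\tau$ for large $n$. So i.i.d.\ copies $(H_i,Z_i)$ satisfy
\begin{equation}\label{eq:split}
\Big[\sum_iH_i\Big]_+\le\Big[\sum_i(Z_i-\E Z)-\xi s_*\Big]_++\Big[\sum_i[H_i-M]_+-(1-2\xi)s_*\Big]_+ .
\end{equation}

\paragraph{The clipped terms.}
For every $u>0$ we have $Z^2\le2u|H|+2M[|H|-u]_+$, as one sees by treating $|H|\le2u$ and $|H|>2u$ separately. Take $u=ts_*\delta_*^\gamma$. Then $h(u/t)\le C\delta_*^\gamma$ by \eqref{eq:poly}, so \eqref{eq:tails} gives $\E Z^2=O(n\delta_*^\gamma)$.

The variables $(Z_i-\E Z)/n$ are independent, centered and bounded by $2\theta$. Their sum $T$ has variance $O(\delta_*^\gamma)$. Define $\lambda>0$ by $e^{2\theta\lambda}=\delta_*^{-\gamma}$. Bennett's bound on the moment generating function gives
\[
\log\E e^{\lambda T}\le\frac{\mathrm{Var}(T)}{4\theta^2}\,e^{2\theta\lambda}=O(1).
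\]
Since $[x]_+\le e^{\lambda x}/\lambda$ and $e^{-\lambda\xi\tau}=\delta_*^2$, we get $\E[T-\xi\tau]_+=O(\delta_*^2)$. This is the contribution of the first term of \eqref{eq:split} to $\Phi_n(H)$.

\paragraph{The large terms.}
For $y_1,\dots,y_n\ge0$ and $s>0$,
\[
\Big[\sum_iy_i-s\Big]_+\le\sum_i[y_i-s]_++s\cdot\#\{i<k:\ y_i>0,\ y_k>0\}.
\]
By \eqref{eq:tails} and \eqref{eq:poly}, $n\Pr[H>M]\le2h(M/2)/\theta=O(\delta_*)$. So the second term of \eqref{eq:split} contributes at most $h((1-2\xi)s_*)+O(\delta_*^2)$ to $\Phi_n(H)$. By convexity of $h$,
\[
h\big((1-2\xi)s_*\big)\le(1-4\xi)\,h(s_*)+4\xi\,h(s_*/2)\le(1+4C\xi)\,\delta_* .
\]

Theorem~\ref{thm:swap} now gives $\limsup\delta_n(\eps)/\delta_*\le1+4C\xi$. Since $C$ does not depend on $\xi$, letting $\xi\to0$ completes the proof. \qed

\end{document}
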